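# First-Order Meta-Learning Descends the Area Under the Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning with a train-validation split is often run in first-order form: a head is fitted on the support set and then frozen while the query loss is differentiated. This update does not follow the gradient of the train-validation objective. We determine when it follows any gradient, and which one.

For a Bayesian base-learner, and for any network and task distribution, the first-order update with $n$ support points is an exactly unbiased gradient of the validation loss averaged over $0,1,\dots,n$ shots. Conversely, under log-loss and a mild normalization, only Bayesian learners have first-order updates that are always gradients. For a ridge head, this objective is the non-splitting objective plus a log-determinant rank penalty, which identifies the regularizer that splitting supplies.

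We use this to prove low-rank guarantees for nonlinear networks, in regression and in classification with task-dependent inputs. We also show that the usual non-Bayesian ridge update follows the same penalized gradient up to a lower-order error.

## 1 Introduction

A meta-learner uses many training tasks to find a representation on which new tasks can be solved from few examples. The standard recipe splits each task, fits a head on the train (support) part, and updates the representation using the validation (query) part (Finn et al., 2017; Bertinetto et al., 2019; Raghu et al., 2020).

Saunshi, Gupta and Hu (2021) proposed that this train-validation (tr-val) split is an implicit regularizer. It favors expressive low-rank representations, whereas the non-splitting (tr-tr) variant favors high rank. They studied minimizers of the tr-val objective for linear representations of Gaussian inputs, and raised two questions:

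1. Why is the rank effectively low for nonlinear networks and general, task-dependent inputs?
2. Can the implicit regularization of splitting be combined, in a principled way, with explicit regularization and the data efficiency of tr-tr?

Another question comes first. Their benchmark algorithm, RepLearn, stops the gradient at the fitted head, so it does not descend the objective that their theory analyzes. What does it descend? The answer addresses both of their questions.

- **Big picture:** First-order training is a gradient method exactly when the base-learner's cumulative loss does not depend on the order of the examples. Its objective is then the area under the learning curve (Theorem 5.1). For the Bayesian ridge head, on every dataset and for every network,
$$\text{split-averaged first-order update}\ \propto\ \nabla\Big[\text{tr-tr loss}+\sigma^2\log\det\big(I+\Phi^\top\Phi/\sigma^2\big)\Big].$$

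- **Regression:** Train all layers of an analytic network by the first-order flow. Every bounded trajectory converges to a best approximation of the task covariance among those that its last hidden layer can express. If that layer spans the $k$-dimensional task space, the representation has rank exactly $k$ (Theorem 5.2).

- **Classification:** For any network, tempered cross-entropy loss, noisy labels and task-dependent inputs, the area controls both the test error and the effective rank. If $k$ features suffice, near-minimizers have effective rank $O(k\log n)$ at every width (Theorem 5.3).

- **Plug-in heads:** RepLearn with squared loss is not a gradient method. For wide Lipschitz networks it still follows the gradient displayed above, up to a lower-order error, with the penalty weight set by the current validation error (Theorem 5.4).

Section 2 reviews related work, and Sections 3 and 4 set up the algorithms and instances. Section 5 states the results, including a correction to the main theorem of Saunshi et al. Full proofs are in the Appendix.

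## 2 Related Work

**First-order methods:** Finn et al. (2017) observed that dropping second-order terms costs little in practice. Nichol et al. (2018) explained this by a small-step Taylor expansion. Later work treats the update as a biased gradient, and either bounds the resulting error floor (Fallah et al., 2020) or changes the algorithm to remove it (Chayti and Jaggi, 2026). Exact surrogate objectives are known for quadratic models (Charles and Konečný, 2021), while local-update fields in general need not be gradients (Charles and Rush, 2022).

**Representation learning and data splitting:** Collins et al. (2022) and Yüksel et al. (2024) prove that first-order ANIL learns a shared subspace, the latter despite overparameterization. Both use linear networks, Gaussian inputs and one inner step. Bai et al. (2021) show that tr-tr is more data-efficient than tr-val for realizable centroid learning.

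**Bayesian meta-learning:** Grant et al. (2018) view MAML as approximate empirical Bayes. Harrison et al. (2018) and Patacchiola et al. (2020) train Bayesian heads by differentiating a predictive or marginal likelihood in full. Zou and Lu (2020) give separate gradient estimators for these two objectives. The decomposition of the marginal likelihood into predictive losses is classical (Dawid, 1984; Fong and Holmes, 2020). We show that stopping the gradient in the predictive objective gives the exact gradient of the marginal one.

**Related identities:** Writing the derivative of a free energy as a sum of leave-one-out terms is a familiar device in expectation propagation (Seeger, 2005) and in the area theorems of coding theory (Méasson et al., 2009). Our converse uses a path argument like that for potential games (Monderer and Shapley, 1996). We know of no earlier use of these ideas to characterize first-order meta-learning.

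## 3 Meta-Learning Preliminaries

**Notation:** A network $\phi_\theta:\mathcal X\to\mathbb R^r$ is $C^1$ in $\theta$. An example $(x,y)$ has featurized form $z=(u,y)$ with $u=\phi_\theta(x)$. For a dataset, $\Phi$ has the feature vectors as rows and $\mathbf y$ is the label vector. The support size is $n\ge1$, and $m=n+1$. Vector norms $|\cdot|$ are Euclidean.

### 3.1 Data Splitting and First-Order Updates

A task is a distribution on $\mathcal X\times\mathcal Y$. We draw a random task and then $m$ independent examples $S=(z_0,\dots,z_n)$ from it. Averaging over additional query points would not change the expected update.

We describe a base-learner by its query loss $\ell(z\mid S')$ after training on a finite multiset $S'$. This loss is $C^1$ in the feature vectors. With example $i$ held out, the **first-order update** differentiates only through the query features:
$$g_i(\theta)=\big(\partial_\theta\phi_\theta(x_i)\big)^\top\nabla_u\ell(z_i\mid S_{-i}),\qquad g(\theta)=\mathbb E\,g_0(\theta).$$

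The cumulative loss, the $j$-shot tr-val objective, and the **area under the learning curve** are
$$F(S)=\sum_{j=0}^n\ell(z_j\mid z_{<j}),\qquad \mathcal L_j(\theta)=\mathbb E\,\ell(z_j\mid z_{<j}),\qquad \mathcal J(\theta)=\frac1m\sum_{j=0}^n\mathcal L_j(\theta)=\frac{\mathbb E F}{m}.$$

**Assumption 3.1.** Zero features are uninformative. That is, $\ell(z\mid S'\cup\{(0,y)\})=\ell(z\mid S')$, and $\ell((0,y)\mid S')=\ell_0(y)$ does not depend on $S'$.

All the learners below satisfy this assumption. We need it only for the converse in Theorem 5.1.

### 3.2 Base-Learners

**Gibbs head:** Given a per-example loss $c$ and the prior $\pi=\mathcal N(0,I)$ on linear heads, define
$$\pi_{S'}(dw)\propto e^{-\sum_{(u,y)\in S'}c(w^\top u,y)}\pi(dw),\qquad \ell(z\mid S')=-\log\mathbb E_{w\sim\pi_{S'}}e^{-c(w^\top u,y)}.$$
This is Bayesian prediction when $c$ is a negative log-likelihood. The cumulative loss telescopes:
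$$F(S)=-\log\mathbb E_{w\sim\pi}\,e^{-\sum_i c(w^\top u_i,y_i)}.\tag{1}$$

**Ridge heads:** For a support set $(\Phi,\mathbf y)$, a query $(u,y)$ and $\lambda>0$, put
$$R=(\Phi^\top\Phi+\lambda I)^{-1},\qquad \hat w=R\Phi^\top\mathbf y,\qquad e=y-\hat w^\top u,\qquad s=1+u^\top Ru.$$
The *plug-in* query loss is $e^2$, which gives RepLearn with squared loss. The *predictive* query loss is $e^2/s+\tau\log s$.

Adding $(u,y)$ to the support raises the minimum of the ridge objective by $e^2/s$, and multiplies $\det(I+\Phi^\top\Phi/\lambda)$ by $s$. So the predictive loss has cumulative loss
$$F_{\lambda,\tau}(S)=\underbrace{\min_w\big(|\mathbf y-\Phi w|^2+\lambda|w|^2\big)}_{\text{tr-tr loss}}+\tau\log\det\big(I+\Phi^\top\Phi/\lambda\big),\tag{2}$$
where $(\Phi,\mathbf y)$ now contains all of $S$. By the envelope theorem, the first term is what first-order tr-tr training descends. The Gibbs head with $c(\hat y,y)=(y-\hat y)^2/(2\sigma^2)$ has $F=F_{\sigma^2,\sigma^2}/(2\sigma^2)$. We call it the *Bayesian ridge head*.

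## 4 Meta-Learning of Nonlinear Representations

### 4.1 Regression Instance

Inputs follow an arbitrary distribution on a compact set. A task is a random function $f$, independent of the inputs, and $y=f(x)+\epsilon$. The noise has conditional mean $0$ and conditional variance $\sigma^2>0$. The tasks span a $k$-dimensional function space, and their kernel $K_*(x,x')=\mathbb E f(x)f(x')$ is bounded. None of these distributions has to be Gaussian.

The representation is $\phi_\theta=A^\top\psi_\omega$ with $\theta=(A,\omega)$. Here $\psi_\omega(x)\in\mathbb R^d$ is any network that is real-analytic in $(\omega,x)$, and $A\in\mathbb R^{d\times r}$ with $r\ge d$. We use the Bayesian ridge head and measure kernels in the norm
$$\|\Delta\|_\circ^2=\mathbb E\,\Delta(x,x')^2+\tfrac1n\,\mathbb E\,\Delta(x,x)^2.$$

### 4.2 Classification Instance

Each task has its own input distribution and its own conditional law $p(\cdot\mid x)$ on $N$ labels. The labels are noisy: the two most likely labels at every input each have probability at least $\gamma>0$.

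The network is arbitrary. A head $W\in\mathbb R^{r\times N}$ predicts $q_W(\cdot\mid x)=\mathrm{softmax}(W^\top\phi_\theta(x))$. We use the Gibbs head with $c$ equal to one half of the cross-entropy.

With $H=\mathbb E[-\log p(y\mid x)]$, the *excess area* is $D(\theta)=m(\mathcal J(\theta)-H/2)$. We measure error by the squared Hellinger distance, and rank through the eigenvalues $\mu_j$ of $\Phi^\top\Phi$ on $m$ points:
$$h^2(W,x)=1-\sum_y\sqrt{p(y\mid x)\,q_W(y\mid x)},\qquad \mathrm{erank}(\Phi)=\sum_j\frac{\mu_j}{1+\mu_j}.$$
Every principal direction with empirical second moment at least $1/m$ contributes at least $1/2$ to this effective rank.

## 5 Theoretical Results

### 5.1 The Objective of First-Order Training

**Theorem 5.1.** *Fix $n$ and a base-learner satisfying Assumption 3.1. The following are equivalent.*

*(a) For every network and every finitely supported distribution of tasks and examples, $g$ is the gradient of some function.*

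*(b) The cumulative loss $F(z_0,\dots,z_n)$ does not depend on the order of the examples.*

*(c) For every network and every dataset,*
$$\sum_{i=0}^n g_i(\theta)=\nabla_\theta F(S).\tag{3}$$

*In this case, whenever differentiation commutes with expectation,*
$$g(\theta)=\nabla\mathcal J(\theta)=\frac1{n+1}\sum_{j=0}^n\nabla\mathcal L_j(\theta).$$
*All Gibbs heads and predictive ridge heads satisfy (a)–(c).*

*Suppose also that $\mathcal Y$ is finite and that $\ell=-\log q(y\mid u;S')$ for a predictive distribution $q$. Then (a) holds for all $n$ if and only if $q$ is the posterior predictive distribution under some prior on maps from $\mathbb R^r$ to label distributions.*

**Implications.** For these learners, first-order training is ordinary SGD on $\mathcal J$, with no bias. If the learning curve is linear in $j$, the area contains half of the $n$-shot improvement. This matches the factor of one half between first-order and full MAML in the expansion of Nichol et al. (2018).

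By (2) and (3), the whole effect of the split on the expected predictive ridge update is to add a log-determinant, a standard smooth surrogate for rank (Fazel et al., 2003).

This also answers the second question of Saunshi et al. The gradient of $F_{\lambda,\tau}/m$ uses every example, as tr-tr does, and has an explicit regularizer. It is also the average of the first-order tr-val update over all $m$ splits, so it has the same mean and no larger variance.

The same argument applies when all weights are adapted under a Gaussian prior. There it shows that the Bayesian forms of first-order MAML and Reptile have proportional expected updates (Appendix B).

**Proof sketch.** If order does not matter, each example can be placed last. Its features then appear only in its own query loss, which gives (3). For the converse, switch on the features of the examples one at a time. The line integral of the first-order field along this path is the cumulative loss in that order, up to a constant.

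### 5.2 Result for Regression

**Theorem 5.2.** *In the instance of Section 4.1, train all parameters by $\dot\theta=-g(\theta)$, starting with $\operatorname{rank}A=d$. If the trajectory is bounded, it converges. At the limit, let $K(x,x')=\phi(x)^\top\phi(x')$ and $b=\sup_x|\phi(x)|$, and write $K_B(x,x')=\psi(x)^\top B\psi(x')$. Then*
$$\Big(\sum_{j>k}\lambda_j(\mathbb E\,\phi\phi^\top)^2\Big)^{1/2}\le\|K-K_*\|_\circ\le\Big(1+\frac{mb^2}{\sigma^2}\Big)\inf_{B\succeq0}\|K_B-K_*\|_\circ.\tag{4}$$

*If the tasks lie in the span of the coordinates of $\psi$, then $K=K_*$ almost everywhere. In that case the features span exactly the $k$-dimensional task space, and for every test size $\bar n$ the ridge head has excess risk at most*
$$\frac{(\sigma^2+b^2)\,k}{\bar n+1}.$$

*Under the first-order tr-tr flow, in contrast, no singular value of $A$ ever decreases.*

**Implications.** Spectrum beyond the top $k$ directions survives only to the extent that the hidden layer fails to express the tasks. So exact low rank and effective low rank are two cases of one inequality. A single support point per task is enough, whatever the value of $k$.

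For a linear representation or a frozen backbone with $\mathbb E\psi\psi^\top\succ0$, boundedness is automatic. If its features span the tasks, convergence to $K_*$ therefore holds from every full-rank initialization.

The theorem also predicts clustering. Suppose that inputs fall into $k$ classes, that a task gives each class an independent random sign, and that labels flip with probability $p\in(0,1/2)$. Then $K_*=(1-2p)^2\,\mathbf 1[\text{same class}]$. An expressive limit maps the classes to $k$ orthogonal points, without any weight decay.

**Proof sketch.** By Theorem 5.1 the dynamics are the gradient flow of an analytic function, so they converge. The last layer obeys a linear equation $\dot A=-M_tA$, and boundedness forces $M_\infty\succeq0$. Together with $M_\infty A=0$, this says that $K$ is the projection of $K_*$ onto the cone $\{K_B\}$ in a weighted norm.

### 5.3 Result for Classification

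**Theorem 5.3.** *In the instance of Section 4.2, every $\theta$ satisfies*
$$\mathbb E\,\mathrm{erank}(\Phi)\le\frac{288}{\gamma}D(\theta),\qquad \mathbb E\,h^2(W,x)\le\frac{D(\theta)}m,$$
*where $W\sim\pi_S$ is fitted on $m$ examples of a new task and $x$ is a fresh input from that task.*

*Suppose that some $\theta_*$ has only $k$ nonzero feature coordinates, satisfies $|\phi_{\theta_*}|\le b$, and realizes each task as $p=q_U$ for a task-dependent head $U$. Then every $\theta$ with $\mathcal J(\theta)\le\mathcal J(\theta_*)+\varepsilon$ has*
$$D(\theta)\le\frac{kN}2\log\Big(1+\frac{mb^2}{4k}\Big)+\frac12\mathbb E\|U\|_F^2+m\varepsilon.$$

**Implications.** Fix $N$, $\gamma$ and $b$, and let $\mathbb E\|U\|_F^2=O(k)$. Every $O(k/n)$-minimizer of the first-order objective has effective rank $O(k\log n)$ and test error $O(k\log n/n)$. The bounds do not depend on the width, architecture or norm of the learned network. This removes the three restrictions in the first question of Saunshi et al.: linearity, Gaussianity and a common input distribution.

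**Proof sketch.** A change of measure bounds the head's total Hellinger error by $D$. The posterior has bounded curvature, so it must fluctuate in every direction that the features resolve. Each such direction costs a constant amount of Hellinger error.

### 5.4 Result for Plug-In Heads

The plug-in ridge loss violates condition (b). Take $r=n=\lambda=1$ and the examples $(1,1)$ and $(1,0)$. The two orders have cumulative losses $5/4$ and $1$. So RepLearn with squared loss is not, in general, gradient descent on any function. For wide networks it comes close.

**Theorem 5.4.** *Let the inputs be standard Gaussian in every task, with arbitrary labels satisfying $\mathbb Ey^4\le L$. Let $\lambda=n$ and $r\le Ln$. Fix $\theta$ and a direction $\xi$. Suppose that $\phi_\theta$ and $\dot\phi=(\partial_\theta\phi_\theta)\xi$ are $L$-Lipschitz in $x$ and have means of norm at most $L$.*

*Let $g$ be the first-order field of the plug-in loss, and put $\bar s=\mathbb Es$ and $\tau=\mathbb E[e^2/s]$. Then*
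$$\Big|\langle g(\theta),\xi\rangle-\frac{\bar s}{m}\,\mathbb E\,\partial_\xi F_{\lambda,\tau}\Big|\le C_L\frac{\sqrt r}{n},$$
*where $\tau$ is held fixed in the derivative and $C_L$ depends only on $L$.*

The choice $\lambda=n$ is a unit ridge coefficient for the averaged loss. Other coefficients can be absorbed into the scale of the features.

**Implications.** In the direction that rescales the features, the log-determinant term contributes
$$\frac{2\bar s\tau}m\,\mathbb E\sum_j\frac{\mu_j}{\mu_j+n}.$$
This has order $r/n$ when the labels are noisy and a constant fraction of the $\mu_j$ have order $n$. The error is then smaller than the penalty by a factor of $\sqrt r$. Thus the plug-in algorithm applies the same regularizer, weighted by its leverage-corrected validation error.

### 5.5 Comparison to Prior Work and Discussions

**Minimizers of the tr-val objective:** Theorem 5.4 of Saunshi et al. (2021) asserts that near-minimizers of the ridgeless tr-val objective have rank exactly $k$. This fails in high dimension.

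**Proposition 5.5.** *Consider their Gaussian subspace instance with $k=1$, $\lambda=0$, support size $n\ge4$ and $\sigma>0$. For all large input dimensions $d$, some full-rank representation has a smaller tr-val loss than every rank-one representation, by a margin independent of $d$.*

Many weak irrelevant features act as a ridge penalty, an effect described by Kobak et al. (2020). The gap in the original argument is in its Theorem C.1, where a permutation matrix is commuted with a diagonal matrix of unequal singular values. The low-rank thesis itself holds for the regularized first-order training of Theorems 5.2 and 5.3.

**Data splitting:** Equation (2) also suggests why Bai et al. (2021) found no need to split in realizable centroid learning. There the meta-parameter only shifts the prior mean, so the log-determinant is constant and only a non-splitting loss remains. When the features are learned, that term is the one that reduces the rank.

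## 6 Discussions and Future Work

For Bayesian heads, stopping the gradient replaces the last point of the learning curve by the area under it. For ridge heads, this area is the non-splitting loss plus a rank penalty.

The characterization in Theorem 5.1 is exact, but its applications have limits. Theorem 5.2 concerns bounded trajectories of the population flow and uses the true noise variance. It does not prove that a trained hidden layer becomes expressive. Theorem 5.3 does not prove that training reaches a small excess area. Plug-in heads with cross-entropy loss remain open, as do class-balanced episodes, whose support and query points are not exchangeable.

## A Appendix Overview

Appendices B–E prove Theorems 5.1–5.4 in order. Appendix F proves Proposition 5.5.

## B More on the First-Order Objective

**Proof of Theorem 5.1.**

*(b) implies (c).* Place $z_i$ last. Then $F(S)$ equals $\ell(z_i\mid S_{-i})$ plus terms that do not involve $u_i$. Hence $\nabla_{u_i}F=\nabla_u\ell(z_i\mid S_{-i})$, and the chain rule gives (3).

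*(c) implies (a).* By exchangeability, all the $g_i$ have mean $g$. Taking expectations in (3) gives $mg=\nabla\mathbb EF=m\nabla\mathcal J$. For finitely supported distributions the expectation is a finite sum, so the interchange is valid.

*(a) implies (b).* Fix labels $y_0,\dots,y_n$. Take distinct one-hot inputs $x_i$ and the linear network $\phi_\theta(x_i)=u_i$, with $\theta=(u_0,\dots,u_n)$. Consider the single task that puts mass $p_i$ on $(x_i,y_i)$.

The field $g$ is a homogeneous polynomial of degree $m$ in $p$, whose coefficients are continuous vector fields. By (a), its integral around any closed piecewise smooth loop vanishes for all $p$ in the simplex. By homogeneity this integral is the zero polynomial, so every coefficient field is conservative. The coefficient of $p_0\cdots p_n$ is $n!\,G$, where
$$G(\theta)=\big(\nabla_u\ell(z_i\mid S_{-i})\big)_{i=0}^n.$$

Fix a permutation $\varrho$. Integrate $G$ from $0$ to $\theta$ by moving the blocks $u_{\varrho(0)},u_{\varrho(1)},\dots$ from zero to their final values, one at a time. By Assumption 3.1, segment $j$ contributes
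$$\ell(z_{\varrho(j)}\mid z_{\varrho(0)},\dots,z_{\varrho(j-1)})-\ell_0(y_{\varrho(j)}).$$
The total is $F(z_{\varrho(0)},\dots,z_{\varrho(n)})-\sum_i\ell_0(y_i)$. Path independence gives (b).

*Examples.* The expressions (1) and (2) are symmetric in the examples, so these learners satisfy (b).

*Log-loss.* For a Bayesian predictor, $e^{-F}$ is the marginal likelihood, which is symmetric.

Conversely, suppose that (b) holds for all $n$. For each list of feature vectors, $e^{-F}$ is a probability distribution on label sequences. These distributions are invariant under simultaneous permutation of features and labels. They are also consistent under marginalization, since any example can be moved last and summed out.

For a finite set $\mathcal U\subset\mathbb R^r$, they therefore define an array $(Y_{u,j})_{u\in\mathcal U,\,j\ge1}$ whose law is invariant under separate permutations within each row. De Finetti's theorem on partial exchangeability (Aldous, 1985, Section 3) says that such an array is a mixture of arrays with independent entries $Y_{u,j}\sim h(u)$, and that the law of $(h(u))_{u\in\mathcal U}$ is unique.

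Uniqueness makes these mixing laws consistent as $\mathcal U$ varies. Kolmogorov's extension theorem then gives one prior on $h$ with $e^{-F}=\mathbb E_h\prod_i h(u_i)(y_i)$. Taking ratios identifies $q$ as its posterior predictive distribution. ∎

**Adapting all weights.** Let $c_i(v)\ge0$ be the loss of weights $v$ on example $i$, assumed smooth with bounded gradient. Define
$$\tilde F(\theta_0,\dots,\theta_n)=-\log\mathbb E_{w\sim\mathcal N(0,I)}\,e^{-\sum_ic_i(\theta_i+w)}.$$
At $\theta_0=\dots=\theta_n=\theta$, its partial gradient in $\theta_i$ is the gradient of the $i$-th query loss with the posterior of $w$ given $S_{-i}$ frozen. The sum of these partial gradients is $\nabla_\theta\tilde F(\theta,\dots,\theta)$. Substituting $v=\theta+w$ shows that it equals $\theta-\mathbb E[v\mid S]$, which is the Reptile direction.

## C More on Regression

**Proof of Theorem 5.2.** Write $\Delta_X$ for the Gram matrix of a kernel $\Delta$ on the $m$ inputs, and $\Psi$ for the matrix of hidden features. Put $Q=(\sigma^2I+K_X)^{-1}$. Since $\mathbb E[\mathbf y\mathbf y^\top\mid X]=(K_*)_X+\sigma^2I$, equation (2) gives
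$$2m\mathcal J=\mathbb E\Big[\log\det(I+K_X/\sigma^2)+\operatorname{tr}\big(Q((K_*)_X+\sigma^2I)\big)\Big].\tag{5}$$

*Step 1: convergence.* The inputs lie in a compact set, so near each $\theta$ the integrand has a holomorphic extension that is bounded uniformly in $X$. Thus $\mathcal J$ is real-analytic, and $g=\nabla\mathcal J$ by Theorem 5.1. Łojasiewicz's theorem states that a bounded gradient-flow trajectory of a real-analytic function converges to a critical point (see Absil et al., 2005).

For a frozen $\psi$ with $\mathbb E\psi\psi^\top\succ0$, the right side of (5) is at least $\mathbb E\log(1+|A^\top\psi(x)|^2/\sigma^2)$. This tends to infinity with $\|A\|$, so all trajectories are bounded.

*Step 2: optimality at the limit.* Differentiating (5) gives $\dot A=-M_tA$, where
$$M_t=\tfrac1m\,\mathbb E\big[\Psi^\top Q\,(K-K_*)_X\,Q\Psi\big].$$
By continuity $M_t$ converges to a symmetric matrix $M$, and $MA=0$ at the limit. We show that $M\succeq0$ by an escape argument of the kind used for factorized flows (cf. Chizat and Bach, 2018).

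Suppose not. Let $\Pi$ project onto the negative eigenspace of $M$, on which $M\preceq-\beta I$ with $\beta>0$. Choose $t_0$ so that $\|M_t-M\|\le\beta/4$ for $t\ge t_0$. For a solution of $\dot a=-M_ta$, put $\zeta=|\Pi a|^2-|(I-\Pi)a|^2$. Whenever $\zeta\ge0$ we have $|a|^2\le2|\Pi a|^2$, and so
$$\dot\zeta\ge2\beta|\Pi a|^2-\tfrac\beta2|a|^2\ge\beta|\Pi a|^2\ge\beta\zeta.$$
Thus a solution with $\zeta(t_0)>0$ is unbounded. But the linear equation preserves $\operatorname{rank}A_t=d$, so every solution has the form $A_tv$ for a fixed $v$ and is bounded. This is a contradiction.

*Step 3: projection.* At the limit, define the positive semidefinite form $\langle\Delta,\Delta'\rangle_Q=\mathbb E\operatorname{tr}(Q\Delta_XQ\Delta'_X)$. For $B\succeq0$, Step 2 gives
$$\langle K-K_*,\,K_B-K\rangle_Q=m\operatorname{tr}\big(M(B-AA^\top)\big)\ge0.$$
By Cauchy–Schwarz, $\|K-K_*\|_Q\le\|K_B-K_*\|_Q$.

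We also have $(\sigma^2+mb^2)^{-1}I\preceq Q\preceq\sigma^{-2}I$ and $\mathbb E\|\Delta_X\|_F^2=mn\|\Delta\|_\circ^2$. These give the second inequality in (4).

The nonzero eigenvalues of $\mathbb E\phi\phi^\top$ are those of the integral operator of $K$, and the operator of $K_*$ has rank $k$. The Eckart–Young theorem gives the first inequality in (4).

*Step 4: the expressive case.* Write $f=v^\top\psi$ with $v$ in the range of $\mathbb E\psi\psi^\top$, and take $B=\mathbb Evv^\top$. Then (4) gives $\|K-K_*\|_\circ=0$. The span of the features is the range of the operator of $K$, so it equals the task space.

The risk of a predictor that is linear in the labels depends only on second moments. These now agree with those of the Gaussian model $f=w^\top\phi$, $w\sim\mathcal N(0,I)$. So the excess risk is the expected posterior variance $\sigma^2\,\mathbb E[s-1]$, with $\lambda=\sigma^2$ and $\bar n$ support points.

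The quantity $(s-1)/s$ is the ridge leverage of the query among all $\bar n+1$ points. These leverages are exchangeable and sum to at most $k$. Since $s\le1+b^2/\sigma^2$,
$$\sigma^2\,\mathbb E[s-1]\le(\sigma^2+b^2)\,\mathbb E\frac{s-1}s\le\frac{(\sigma^2+b^2)k}{\bar n+1}.$$

*Step 5: tr-tr.* The tr-tr loss is $\sigma^2\mathbf y^\top Q\mathbf y$. Up to a positive constant, its flow is $\dot A=M'_tA$ with $M'_t=\mathbb E[\Psi^\top Q\mathbf y\mathbf y^\top Q\Psi]\succeq0$. Hence $\frac d{dt}A^\top A=2A^\top M_t'A\succeq0$. ∎

## D More on Classification

**Proof of Theorem 5.3.** Define
$$\Lambda(W)=\frac12\sum_i\log\frac{p(y_i\mid x_i)}{q_W(y_i\mid x_i)},\qquad Z=\mathbb E_\pi e^{-\Lambda}.$$
By (1), $D=-\mathbb E\log Z$ and $\pi_S=e^{-\Lambda}\pi/Z$.

*Step 1: change of measure,* following Zhang (2006). Let $a(W)\ge0$ be a function, possibly depending on the task and the inputs, with $\mathbb Ee^{a(W)-\Lambda(W)}\le1$ for each $W$. Then $\mathbb E[Z\,\mathbb E_{\pi_S}e^a]\le1$. Jensen's inequality gives $\mathbb E\,\mathbb E_{\pi_S}a\le D$.

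Given the task and the inputs, $e^{-\Lambda(W)}$ has mean $\prod_i(1-h^2(W,x_i))$. So $a=\sum_ih^2(W,x_i)$ is admissible, and
$$\mathbb E\,\mathbb E_{\pi_S}\sum_ih^2(W,x_i)\le D.\tag{6}$$
Given only the task, its mean is $(1-\mathbb E_xh^2(W,x))^m$. So $a=m\,\mathbb E_xh^2(W,x)$ is also admissible. This proves the test bound.

*Step 2: the posterior fluctuates.* The Hessian of cross-entropy in the logits is at most $I/2$. Hence the negative log-density of $\pi_S$ has Hessian at most $\mathcal H=I_N\otimes(I+\Phi^\top\Phi/4)$.

Fix $i$ with $u_i\ne0$, and let $y',y''$ be the two most likely labels at $x_i$. The log-odds of $y'$ against $y''$ under $q_W(\cdot\mid x_i)$ is a linear functional $\langle\alpha,W\rangle$. Put
$$v_i=\langle\alpha,\mathcal H^{-1}\alpha\rangle=2u_i^\top(I+\Phi^\top\Phi/4)^{-1}u_i\le8.$$

Condition $W$ to a line with direction $\mathcal H^{-1}\alpha/v_i$, parametrized by $t=\langle\alpha,W\rangle$. The conditional density $\rho$ satisfies $-(\log\rho)''\le1/v_i$. Therefore, for every $t$,
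$$1\ge\rho(t)\int e^{(\log\rho)'(t)\,\eta-\eta^2/(2v_i)}\,d\eta\ge\rho(t)\sqrt{2\pi v_i}.$$
So with posterior probability at least $1/2$, the log-odds differs from its true value by at least $t_i=\sqrt{v_i}/2\le\sqrt2$.

*Step 3: fluctuations cost error.* Put $\delta_y=\log\big(q_W(y\mid x_i)/p(y\mid x_i)\big)$. On the event just described, $|\delta_y|\ge t_i/2$ for some $y\in\{y',y''\}$. Since $1-e^{-t/4}\ge t/6$ on $[0,2]$,
$$h^2(W,x_i)=\frac12\sum_yp(y\mid x_i)\big(1-e^{\delta_y/2}\big)^2\ge\frac{\gamma t_i^2}{72}=\frac{\gamma v_i}{288}.$$
Thus $\mathbb E_{\pi_S}h^2(W,x_i)\ge\gamma v_i/576$, which also holds trivially when $u_i=0$. Finally,
$$\sum_iv_i=2\sum_j\frac{\mu_j}{1+\mu_j/4}\ge2\,\mathrm{erank}(\Phi),$$
and (6) gives the rank bound.

*Step 4: the comparator,* as in Kakade and Ng (2004). For any distribution $\nu$, we have $-\log Z\le\mathbb E_\nu\Lambda+\mathrm{KL}(\nu\|\pi)$. At $\theta_*$, let $\nu$ be $\mathcal N(U,\kappa I)$ on the $kN$ active coordinates and the prior on the others. Since $\Lambda(U)=0$, the Hessian bound gives $\mathbb E_\nu\Lambda\le m\kappa Nb^2/8$. Also,
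$$\mathrm{KL}(\nu\|\pi)\le\tfrac12\|U\|_F^2+\tfrac{kN}2(\kappa-1-\log\kappa).$$
Choose $\kappa=(1+mb^2/(4k))^{-1}$, and use $D(\theta)\le D(\theta_*)+m\varepsilon$. ∎

## E More on Plug-In Heads

**Proof of Theorem 5.4.** Constants $C$ depend only on $L$. Dots denote derivatives along $\xi$ through the query features only, so $\dot e=-\hat w^\top\dot\phi(x)$ and $\dot s=2\dot\phi(x)^\top R\phi(x)$.

By definition, $\langle g,\xi\rangle=\mathbb E[2e\dot e]$. Applying (3) to the predictive loss gives
$$\frac1m\mathbb E\,\partial_\xi F_{\lambda,\tau}=\mathbb E\Big[\frac{2e\dot e}s+\Big(\tau-\frac{e^2}s\Big)\frac{\dot s}s\Big].$$
By the choice of $\tau$, the difference that we must bound equals
$$\mathbb E\Big[(s-\bar s)\frac{2e\dot e}s\Big]+\bar s\operatorname{Cov}\Big(\frac{e^2}s,\frac{\dot s}s\Big).\tag{7}$$

*Moments.* Let $\chi\in\{\phi,\dot\phi\}$. Gaussian concentration for Lipschitz functions gives $\mathbb E(a^\top\chi(x))^4\le C|a|^4$ for every $a$. Hence $\mathbb E|\chi(x)|^4\le Cr^2$.

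Moreover, $\|R\|\le1/n$ and $\|\Phi R\|\le1/(2\sqrt n)$. So $|\hat w|^2\le|\mathbf y|^2/(4n)$ and $\mathbb E|\hat w|^4\le C$. The query input is independent of $\hat w$, and $r\le Ln$. It follows that $\mathbb Ee^4$, $\mathbb E\dot e^4$, $\bar s$ and $|\mathbb E\dot s|$ are all at most $C$.

*Fluctuations.* The variable $\chi(x)^\top R\phi(x)$ is a function of the $m$ Gaussian inputs. Its gradient in the query input has norm at most $L(|\chi(x)|+|\phi(x)|)/n$. Since
$$dR=-R\,(d\Phi^\top\Phi+\Phi^\top d\Phi)\,R,$$
its gradient in all the support inputs together has norm at most $L|\chi(x)||\phi(x)|/n^{3/2}$.

The Gaussian Poincaré inequality, $\operatorname{Var}V\le\mathbb E|\nabla V|^2$, now gives
$$\operatorname{Var}s+\operatorname{Var}\dot s\le C\Big(\frac r{n^2}+\frac{r^2}{n^3}\Big)\le\frac{Cr}{n^2}.$$
Since $s,\bar s\ge1$,
$$\Big|\frac{\dot s}s-\frac{\mathbb E\dot s}{\bar s}\Big|\le|\dot s-\mathbb E\dot s|+|\mathbb E\dot s|\,|s-\bar s|,$$
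so $\operatorname{Var}(\dot s/s)\le Cr/n^2$ as well. By Cauchy–Schwarz, each term of (7) is at most $C\sqrt r/n$ in absolute value. ∎

## F More on the Ridgeless Objective

**Proof of Proposition 5.5.** In this instance the inputs are $\mathcal N(0,I_d)$ and the regressor is $v=ae_1$ with $a\sim\mathcal N(0,1)$. The noise is $\mathcal N(0,\sigma^2)$. The excess tr-val loss of a matrix $A$ is $\mathbb E|\hat v-v|^2$, where $\hat v=A(XA)^\dagger\mathbf y$.

If $A$ has rank one, the noise alone contributes $\sigma^2\,\mathbb E[1/\chi_n^2]$ to this loss.

Now take $A=\operatorname{diag}(1,\sigma/\sqrt{d-1},\dots,\sigma/\sqrt{d-1})$. Write $X=[\mathbf x,X_\perp]$, and put
$$G=\frac{X_\perp X_\perp^\top}{d-1},\qquad \alpha=(\mathbf x\mathbf x^\top+\sigma^2G)^{-1}\mathbf y.$$
Then
$$|\hat v-v|^2=(\mathbf x^\top\alpha-a)^2+\frac{\sigma^4}{d-1}\,\alpha^\top G\alpha.$$

As $d\to\infty$, $G\to I_n$ in probability. The error above is at most a fixed polynomial in $(|a|,|\mathbf x|,|\mathbf y|)$ times $1+\|G^{-1}\|^2$, and $G$ is independent of those variables. Each diagonal entry of $G^{-1}$ has the law of $(d-1)/\chi^2_{d-n}$, so $\mathbb E\|G^{-1}\|^4$ stays bounded. The errors are therefore uniformly integrable, and the excess loss converges to
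$$\mathbb E\Big(\frac{\mathbf x^\top\mathbf y}{|\mathbf x|^2+\sigma^2}-a\Big)^2=\sigma^2\,\mathbb E\frac1{\chi_n^2+\sigma^2}<\sigma^2\,\mathbb E\frac1{\chi_n^2}.$$
The gap does not depend on $d$. ∎
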